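# Möbius-Rigid Formations of Constant-Speed Unicycle Robots: A Sharp Seven-Robot Threshold for Equal Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Möbius transformation makes a circular orbit concentric with a circular geofence, which suggests designing multi-robot formations in the transformed plane. A formation that is rigid there keeps its cross-ratios in the actual plane, but its speeds generally vary. This paper asks which motions of constant-speed unicycles keep all cross-ratios fixed. If seven of the robots have the same speed, or if there are at least nineteen robots with arbitrary positive speeds, we show that there are exactly three kinds: parallel motions, spirals about a fixed center, and rings, in which all but at most two robots slide on a circle of fixed radius around a virtual leader. The number seven is sharp. Any six points with no four concyclic have a Möbius copy that performs a motion of another kind, at equal speeds, on some time interval. Under either hypothesis of the classification, the only such motion that preserves a circular geofence and keeps a positive clearance from it forever is a rotation about its center. For a leader on a sufficiently small circle, we also give a barrier Lyapunov steering law that stabilizes the ring.

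**Index Terms.** Möbius transformation, cross-ratio, constant-speed unicycle, formation feasibility, bicycle correspondence, geofencing.

## I. Introduction

Fixed-wing aircraft and many other vehicles steer freely but have little authority over their speed. For one such vehicle, Singh and Jain [1] stabilize the orbit $\mathcal C:|z|=1$ inside a nonconcentric geofence $\mathcal C':|z-\lambda|=\mu$. They make the circles concentric by the map

$$f(z)=\frac{z+\alpha}{z+1/\alpha},\qquad \lambda\alpha^2+(\lambda^2-\mu^2+1)\alpha+\lambda=0, \tag{1}$$

design a controller in the transformed plane, and pull it back. The map does not preserve speed. This is harmless for one robot, whose path can be reparametrized, but the members of a team share one clock. The multi-robot extension [2] uses a speed input.

We ask what is possible without that input. A formation that is rigid in the transformed plane has constant cross-ratios in the actual plane, even if the map is changed continuously during the flight. We call a motion with constant cross-ratios *Möbius-rigid*, and seek all such motions at constant speeds.

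Related questions have been studied for smaller groups. Justh and Krishnaprasad [3] showed that the Euclidean relative equilibria of unit-speed vehicles are parallel straight motions and motions on a common circle. These were stabilized in [4], and circular motions with unequal speeds were treated in [5]. Rigid formation motions of unicycles are studied in [6], and maneuvers by similarities, without the constant-speed constraint, in [7].

One Möbius-rigid family that does not move by similarities is known from bicycle kinematics. Foote [8] proved that a bicycle following a given front track changes its direction by a Möbius map. Hence the curves in *bicycle correspondence* with one track, for one bicycle length, have a common speed and constant cross-ratios. They are the arc-length-preserving Darboux transforms of that track [9], [10]. Our ring is this family, and we do not claim it as new. We prove a converse, which to our knowledge has not been considered.

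*Summary of Contributions:* First, we classify the Möbius-rigid motions of every team that contains seven robots of equal speed or has at least nineteen members. Apart from similarity motions, only the ring occurs. At most two robots can accompany it without lying on it, and their positions are given by the two roots in (1). Second, we show that seven cannot be replaced by six, for any shape with no four concyclic points. We do not claim that nineteen is optimal. Third, we determine what the classification allows inside a circular geofence, and we stabilize the ring around a tightly circling leader.

*Paper Structure:* Section II reviews Möbius motions, and Section III states the problem. Sections IV and V prove the classification and its sharpness. Section VI treats geofences and control design, and Section VII concludes. One proof is deferred to the Appendix.

*Preliminaries:* The conjugate of $z$ is $z^*$, the conjugate transpose of $M$ is $M^{\mathsf H}$, and $\mathbb C_\infty=\mathbb C\cup\{\infty\}$. Points are *concyclic* if they lie on one circle or line. A *quadratic* is a complex polynomial of degree at most two. We use LaSalle's invariance principle and the following standard facts.

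- **(F1)** Curves of bidegrees $(m,n)$ and $(m',n')$ in $\mathbb C_\infty^2$ with no common component meet in at most $mn'+m'n$ points [11].
- **(F2)** An infinite algebraic subset of $\mathbb C^n$ is unbounded [11]. An infinite real algebraic set contains a smooth arc [12].
- **(F3)** Suppose the nontrivial Floquet multipliers of a periodic orbit of a smooth autonomous system lie in the open unit disk. Then each solution tending to the orbit converges exponentially to a solution on it [13, Ch. IX].

## II. A Review of Möbius Motions

### A. Möbius Motions and Riccati Equations

Let $r_1,\dots,r_N:I\to\mathbb C$, $N\ge3$, be $C^2$ curves on an interval $I\ni0$, pairwise distinct at each time.

**Definition 1 (Möbius-rigid motion).** The motion is *Möbius-rigid* if there are fixed points $w_k$ and Möbius maps $g_t$ with $r_k(t)=g_t(w_k)$ for all $k$ and $t$. Equivalently, all cross-ratios of the $r_k$ are constant.

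The labels $w_k$ may be replaced by any Möbius image of them. Three of the curves determine $g_t$, so $g_t$ is $C^2$ in $t$. Its derivative has the form $\Phi_t:=\partial_tg_t=q_t\circ g_t$, which gives

$$\dot r_k=q_t(r_k),\qquad q_t(z)=A(t)z^2+B(t)z+C(t), \tag{2}$$

with $C^1$ coefficients. Conversely, solutions of one Riccati equation (2) have constant cross-ratios. The formation moves by similarities exactly when $A\equiv0$.

Near any given time we can choose finite labels for which the pole of $g_t$ is finite. Then

$$g_t(w)=E+\frac K{w-p},\qquad \Phi_t(w)=\dot E+\frac{\dot K}{w-p}+\frac{K\dot p}{(w-p)^2}=:\frac{Q_t(w)}{(w-p)^2}, \tag{3}$$

where $E$, $K\ne0$ and $p$ depend on $t$, and $Q_t$ is a quadratic. Comparison with (2) gives

$$A=\dot p/K,\qquad Q_t(p)=K\dot p. \tag{4}$$

Thus $A\neq0$ means that the pole moves. In that case $\Phi_t$ has degree two and a double pole at $p$.

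### B. Quadratics and Hermitian Forms

Put $\nu(w)=(1,w,w^2)^\top$. Evaluation at $\nu(w)$ identifies linear forms on $\mathbb C^3$ with quadratics. Let $\mathcal H$ be the nine-dimensional real space of Hermitian $3\times3$ matrices. Through $H(w)=\nu(w)^{\mathsf H}H\nu(w)$, it is the space of real-valued polynomials of degree at most two in each of $w$ and $w^*$.

The space $\mathcal H$ contains $|Q|^2$ for every quadratic $Q$, and the product of the equations of any two circles or lines. A Möbius change of $w$ acts on it by congruence, once denominators are cleared.

**Lemma 1 (Finiteness).** *Given at least five distinct points $w_k\in\mathbb C$ and numbers $c_k\ge0$, only finitely many quadratics $Q$, up to a factor of modulus one, satisfy $|Q(w_k)|=c_k$ for all $k$.*

*Proof.* The matrices $|Q|^2$ lie in the algebraic set of complex matrices $M$ of rank at most one with $\nu(w_k)^{\mathsf H}M\nu(w_k)=c_k^2$. If this set is infinite, it is unbounded by (F2). Normalizing a divergent sequence gives a matrix $ab^{\mathsf H}\ne0$ with

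$$(a^{\mathsf H}\nu(w_k))^*\,(b^{\mathsf H}\nu(w_k))=0\quad\text{for all }k.$$

Two nonzero quadratics have at most four roots in total, so this is impossible. Finally, $|Q|^2$ determines $Q$ up to a factor of modulus one. ∎

## III. System Model and Problem Description

### A. System Model

The robots obey

$$\dot r_k=v_k\mathrm e^{i\theta_k},\qquad \dot\theta_k=\omega_k,\qquad k=1,\dots,N, \tag{5}$$

with constant speeds $v_k>0$ and continuous turn rates $\omega_k(t)$. We impose no bound on the turn rates and no restriction on the information used to compute them.

### B. Problem Description

**Problem 1.** Find all Möbius-rigid motions of (5).

There are three natural families, each with a $C^1$ steering function $\psi(t)$. Below, $\phi_k=\arg(r_k-c)$.

- **Parallel motion.** The speeds are equal and $\theta_k=\psi$.
- **Spiral motion.** The center $c$ is fixed, the speeds are proportional to $|r_k(0)-c|$, and $\theta_k=\phi_k+\psi$. The formation rotates and dilates about $c$.
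- **Ring motion.** A virtual leader moves by $\dot c=v\mathrm e^{i\psi}$, and all robots satisfy
$$\dot r_k=v\mathrm e^{-i\psi}(r_k-c)^2/R^2, \tag{6}$$
with constants $v,R>0$. All but at most two lie on the circle $|z-c|=R$, and so have speed $v$ and heading $\theta_k=2\phi_k-\psi$. The others are called *escorts*.

Each family satisfies an equation (2) and is therefore Möbius-rigid. The next lemma shows that the circle in a ring motion is invariant, as is known [9], [10], and locates the escorts. The sign $\sigma=-1$ is needed only in the Appendix.

**Lemma 2 (Constant-speed solutions).** *Let $\sigma=\pm1$, $\dot c=v\mathrm e^{i\psi}$ and $\dot r=\sigma v\mathrm e^{-i\psi}(r-c)^2/R^2$. The position $\zeta=(r-c)/(iR\mathrm e^{i\psi})$ in the leader's frame satisfies*

$$\dot\zeta=\frac{iv}R\Big(\sigma\zeta^2-\frac{R\dot\psi}v\zeta+1\Big). \tag{7}$$

*The speed $|\dot r|$ is constant if and only if one of the following holds:*

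*(a) $\sigma=1$ and $|\zeta|=1$ at one time, and hence at all times;*

*(b) $\dot\psi$ is constant and $\zeta$ is a constant real zero of the right side of (7).*

*Proof.* We have $\dot r=-\sigma v\mathrm e^{i\psi}\zeta^2$ and $\dot r-\dot c=iR\mathrm e^{i\psi}(\dot\zeta+i\dot\psi\zeta)$, which give (7). Hence

$$|\dot r|=v|\zeta|^2,\qquad \frac d{dt}|\zeta|^2=\frac{2v}R\,(1-\sigma|\zeta|^2)\,\Im\zeta .$$

So the set $\sigma|\zeta|^2=1$ is invariant, and both (a) and (b) give constant speed. Off this set, constant speed forces $\Im\zeta\equiv0$. Then $\zeta$ is real with constant modulus, so it is constant. By (7), it is nonzero and $\dot\psi$ is constant. ∎

In particular, a ring can have escorts only if $\dot\psi$ is constant and $R|\dot\psi|>2v$.

## IV. Classification of Möbius-Rigid Motions

**Theorem 1 (Three kinds of motion).** *Suppose that*

*(H1) seven of the robots (5) have the same speed, or*

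*(H2) $N\ge19$.*

*Then every Möbius-rigid motion is, on the whole interval $I$, a parallel, spiral or ring motion.*

The proof rests on three lemmas. The first reduces the task to finding five concyclic robots of equal speed.

**Lemma 3 (Five concyclic robots).** *Suppose that, in a Möbius-rigid motion, five robots of common speed $v$ are concyclic at some time, and $A\not\equiv0$. Then the motion is a ring motion on all of $I$.*

*Proof.* The five robots are concyclic at all times. Let $J$ be a component of $\{t:A(t)\ne0\}$, and let $t\in J$. On a line, $|q_t|^2-v^2$ is a real polynomial of degree four, so it cannot have five zeros. The robots therefore lie on a circle $|z-c|=R$.

Write $q_t=a_0+a_1u+a_2u^2$ with $u=(z-c)/R$. On $|u|=1$, the function $|q_t|^2-v^2$ is a trigonometric polynomial of degree at most two with five zeros, so it vanishes. Thus $a_2a_0^*=0$ and $a_2a_1^*+a_1a_0^*=0$. Since $a_2\neq0$,

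$$q_t=A(z-c)^2,\qquad |A|R^2=v.$$

In particular, $c$ and $R$ are $C^1$ on $J$. Differentiating $|r_k-c|=R$ gives

$$\dot R=\Re\big[(AR^2-\dot c^*)\mathrm e^{i\phi_k}\big]$$

for five distinct angles $\phi_k$. Hence $\dot R=0$ and $\dot c^*=AR^2$, so (2) takes the form (6) on $J$.

Now $|A|=v/R^2$ is a positive constant on $J$, so continuity gives $J=I$. By Lemma 2, at most two robots are off the circle. ∎

**Lemma 4 (Seven equal speeds).** *In a Möbius-rigid motion with $A\not\equiv0$, any seven robots of common speed $v$ include five concyclic ones.*

*Proof.* Suppose not. Work on an interval where $A\ne0$ and (3) holds. Let $w_1,\dots,w_7$ be the labels of the seven robots, and put

$$\mathcal L=\{H\in\mathcal H: H(w_1)=\dots=H(w_7)=0\}.$$

*Step 1: $\dim\mathcal L\le2$.* Fix $j$. Call a triple of the other six points *bad* if it is concyclic with $w_j$. Two bad triples cannot share two points, since five points would then be concyclic. Six points contain fifteen pairs, so there are at most five bad triples.

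There are ten ways to split the six points into two triples, so some splitting has no bad triple. The product of the two corresponding circle equations vanishes at the six points but not at $w_j$. The seven conditions defining $\mathcal L$ are therefore independent.

*Step 2: every element of $\mathcal L$ is singular.* Put $P_t=(w-p(t))^2$. The speed constraints say that

$$H_t=|Q_t|^2-v^2|P_t|^2\in\mathcal L.$$

By (4), $Q_t$ and $P_t$ are independent. So $H_t$ has rank two, with kernel $\ker Q_t\cap\ker P_t$. If $(n_0,n_1,n_2)^\top$ spans this kernel, then $n_2-2n_1p+n_0p^2=0$. A given kernel thus occurs for at most two values of $p$.

Since $p$ moves, the $H_t$ have infinitely many different kernels. Hence $\dim\mathcal L=2$. The cubic form $\det$ vanishes on infinitely many lines through the origin of $\mathcal L$, so it vanishes on $\mathcal L$.

*Step 3: a normal form.* This step is a special case of Kronecker's theory of singular pencils [14, Ch. XII]. Take $H,H'\in\mathcal L$ of rank two with different kernels $\mathbb Cn$ and $\mathbb Cn'$. The adjugate of $H$ is a nonzero multiple of $nn^{\mathsf H}$. Differentiating $\det(H+sH')=0$ at $s=0$ therefore gives $n^{\mathsf H}H'n=0$. Likewise $n'^{\mathsf H}Hn'=0$.

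Complete $n,n'$ to a basis of $\mathbb C^3$, with coordinates $X,X',U$. Then

$$H=\Re(U^*V),\quad H'=\Re(U^*V'),\qquad V=bX'+aU,\quad V'=b'X+a'U.$$

Here $b,b'\neq0$ because the ranks are two. So $U,V,V'$ form a basis of the quadratics.

*Step 4: five concyclic points.* Choose five of the seven points at which $U\neq0$. At each of them $V/U$ and $V'/U$ are imaginary, so $(U,iV,iV')$ is a complex multiple of a real vector.

Let $w_j$ be one of the five. There are two independent real combinations $L_1,L_2$ of $U,iV,iV'$ that vanish at $w_j$. They are independent quadratics with a common root, so $L_1/L_2$ is a Möbius map. It sends the other four points into $\mathbb R\cup\{\infty\}$, so those four are concyclic. Since $j$ was arbitrary and three points determine a circle, all five are concyclic. This is a contradiction. ∎

**Lemma 5 (Nineteen arbitrary speeds).** *In a Möbius-rigid motion of $N\ge19$ robots (5) with $A\not\equiv0$, at least $N-2$ robots are concyclic and have the same speed.*

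*Proof.* See the Appendix. ∎

*Proof of Theorem 1.* If $A\not\equiv0$, Lemma 4 or Lemma 5 supplies five concyclic robots of equal speed, and Lemma 3 gives a ring motion.

If $A\equiv0$, write $r_k=K(t)w_k+E(t)$ with $w_k=r_k(0)$. Then $|\dot Kw_k+\dot E|=v_k$. By Lemma 1 and continuity,

$$\dot Kw+\dot E=\mathrm e^{i\chi(t)}(aw+b)$$

for constants $a,b$ and a real function $\chi$. If $a=0$, the motion is parallel. Otherwise $c=E-Kb/a$ satisfies $\dot c=0$, and $\dot r_k=(\dot K/K)(r_k-c)$. This is a spiral motion. ∎

## V. Sharpness of the Seven-Robot Threshold

### A. Motions of Six Robots

**Theorem 2 (Six robots are flexible).** *Let $w_1,\dots,w_6$ be distinct points with no four concyclic, and let $v>0$. On some time interval, there is a Möbius-rigid motion $r_k=g_t(w_k)$ with all speeds equal to $v$ that is not a parallel, spiral or ring motion.*

*Proof.* The forms in $\mathcal H$ that vanish at the six points make up a space of dimension at least three. The odd function $\det$ has a nonzero root in every two-dimensional subspace, so its projective zero set is infinite. By (F2), there is a smooth arc $H_s$ of pairwise nonproportional singular forms vanishing at the six points.

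A nonzero semidefinite form vanishes at no more than two points $\nu(w)$. Hence each $H_s$ has one positive and one negative eigenvalue. Locally, $H_s=|S_s|^2-|T_s|^2$ with independent quadratics depending smoothly on $s$. These have no common root in $\mathbb C_\infty$, since otherwise five of the points would be concyclic. So $S_s/T_s$ has degree two and maps the six points to the unit circle.

Up to Möbius maps in its source and target, a rational map of degree two is $w\mapsto w^2$. Suppose both critical values of $S_s/T_s$ lie on the unit circle. In suitable coordinates, $H_s$ is then a multiple of $\Im(w^2)$, so it is a product of two circle equations. Each circle must contain exactly three of the points, which leaves at most ten values of $s$.

After shrinking the arc, we may therefore follow a critical value $u_s$ with $|u_s|\ne1$. Exchanging $S_s$ and $T_s$ and relabeling by a Möbius map if necessary, we may take $u_s$ and its critical point $p(s)$ to be finite. Define

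$$\Psi_s=\frac{T_s-u_s^*S_s}{S_s-u_sT_s}=\frac{Q_s(w)}{(w-p)^2}=a_0+\frac{a_1}{w-p}+\frac{a_2}{(w-p)^2},\qquad a_2\ne0.$$

Then $|\Psi_s(w_k)|=1$, and $|Q_s|^2-|w-p|^4$ is a nonzero multiple of $H_s$. If $p$ were constant, Lemma 1 would leave only finitely many such forms. So $p'\neq0$ on a subarc, where the prime denotes $d/ds$. On that subarc, put

$$K=\exp\int\frac{p'a_1}{a_2}\,ds,\qquad m=\frac{Kp'}{a_2},\qquad E=\int ma_0\,ds.$$

The maps $g_s=E+K/(w-p)$ satisfy $\partial_sg_s=m\Psi_s$. With time defined by $v\,dt=|m|\,ds$, all six robots have speed $v$.

By (4), $A\ne0$, so the motion is neither parallel nor spiral. It is not a ring motion because no four robots are concyclic. ∎

### B. An Illustrative Example

Exceptional motions can also have four concyclic robots, and can last for all time.

**Example 1 (An explicit six-robot motion).** Take the labels $0,\infty,\pm1,\pm2i$. For $0<s<\pi$, let $p$ be the square root of $\frac32+\frac52\mathrm e^{is}$ in the open first quadrant. The number $x=\mathrm e^{-is/2}(w+p^2/w)$ equals $\pm5\cos(s/2)$ at $w=\pm1$ and $\pm\frac52\sin(s/2)$ at $w=\pm2i$. The number $b=2p\,\mathrm e^{-is/2}$ is not real, since $b^2=10+6\mathrm e^{-is}$. Set

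$$g_s(w)=E+\frac p{w-p},\qquad E'=\frac{p'\mathrm e^{-is/2}}{b-b^*}.$$

Then $\partial_sg_s=E'$ at $w=0,\infty$, and $\partial_sg_s=E'(x-b^*)/(x-b)$ at the other four labels. All six robots therefore have speed $v$ when $v\,dt=|E'|\,ds$. Since $\Im b$ vanishes to first order at $s=0$ and $s=\pi$, time ranges over all of $\mathbb R$.

The pole moves, so the motion is neither parallel nor spiral. The six robots are not concyclic, and an escort has speed $v\zeta^2\ne v$, so it is not a ring motion.

## VI. Geofences and Control Design

### A. Formations Designed in the Transformed Plane

**Corollary 1 (Fixed and fence-preserving maps).** *Assume (H1) or (H2).*

*(a) Let $f$ be a fixed Möbius map with a finite pole. If the points $f(r_k)$ keep their mutual distances, the team rotates rigidly about the pole of $f$.*

*(b) Suppose the robots lie in an open disk of radius $\mu$, and $r_k(t)=g_t(r_k(0))$ for all $t\ge0$, where each $g_t$ is a Möbius map of the disk onto itself. Then either the team rotates rigidly about the center of the disk, or it is a ring whose leader runs along the boundary. In the second case, every robot tends to the boundary as $t\to\infty$.*

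*Proof.* (a) The motion is Möbius-rigid and fixes the pole, so $q_t$ vanishes there for all $t$. In a parallel motion $q_t$ has no zero, and in a ring motion its only zero moves. By Theorem 1, the motion is a spiral about the pole. A dilation about the pole rescales the transformed distances, so only rotation is possible.

(b) Center the disk at $0$. The field $q_t$ is tangent to $|z|=\mu$, which means that $C=-\mu^2A^*$ and $\Re B=0$. If $A\equiv0$, the motion is a rotation about $0$.

Otherwise Theorem 1 gives $q_t=A(z-c)^2$, so $|c|=\mu$ and $|\dot\psi|=v/\mu$. The ring meets the open disk, so $R<2\mu$ and there are no escorts. The zeros of (7) then satisfy $|\zeta|=1$ and $\Re\zeta=R\dot\psi/(2v)$. These are the two points where the ring crosses the boundary. Equation (7) is autonomous, so every solution on the unit circle converges to one of them. ∎

When $\mathcal C'$ encloses $\mathcal C$ and $\alpha$ is the root of smaller modulus, the pole of (1) lies outside the geofence [1, Thm. 2]. A rotation about it takes every robot out of the geofence within one revolution. Under (H1) or (H2), no constant-speed team can therefore remain both rigid in that transformed plane and inside the geofence.

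### B. The Ring in a Rotating Transformed Plane

The map (1) does yield a feasible formation when it rotates with the leader. Let the leader turn counterclockwise on a circle of radius $\lambda R$, so that

$$\dot\psi=\frac v{\lambda R},\qquad 0<\lambda<\tfrac12. \tag{8}$$

In the coordinate $\zeta$, the ring is $|\zeta|=1$ and the leader's track is $|\zeta-\lambda|=\lambda$. These are nonconcentric circles with $\mu=\lambda$, so (1) gives $\alpha+1/\alpha=-1/\lambda$. Equation (7) becomes

$$\dot\zeta=\frac{iv}R(\zeta+\alpha)\Big(\zeta+\frac1\alpha\Big),\qquad\text{so}\qquad \frac d{dt}f(\zeta)=\frac{iv}R\Big(\frac1\alpha-\alpha\Big)f(\zeta).$$

The ring thus rotates rigidly and uniformly in the transformed plane. By Lemma 2, the two possible escorts sit at the zero and the pole of $f$, with speeds $v\alpha^2$ and $v/\alpha^2$.

**Example 2 (A periodic ring).** For $\lambda=2/5$, the circles are those of [1, Example 2], and the roots are $-1/2$ and $-2$. Any number of robots of speed $v$ can fly this ring with escorts of speeds $v/4$ and $4v$. The motion has period $4\pi R/v$. Closed tracks of this kind are studied in [9, Sec. 4].

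### C. Control Design

Consider one robot of speed $v$ that knows the leader's state. Write

$$r-c=d\mathrm e^{i\phi},\qquad e=d-R,\qquad \eta=\phi-\psi,\qquad \delta=\theta+\psi-2\phi\in(-\pi,\pi].$$

The robot flies the ring motion exactly when $e=\delta=0$. From (5),

$$\dot d=v[\cos(\eta+\delta)-\cos\eta],\qquad d\dot\phi=v[\sin(\eta+\delta)+\sin\eta]. \tag{9}$$

In particular, $\dot\phi$ is a function of the state. We use the logarithmic barrier of [15].

**Theorem 3 (Stabilization of the ring).** *Assume (8), and let $0<\varepsilon<R$ and $\kappa>0$. Let a robot of speed $v$ start with $|e|<\varepsilon$ and $|\delta|<\pi$, and apply*

$$\omega=\Big(2+\frac{ed}{\varepsilon^2-e^2}\Big)\dot\phi-\dot\psi-\kappa\sin\delta. \tag{10}$$

*(a) The turn rate is bounded and $|e(t)|<\varepsilon$ for all $t\ge0$. The robot therefore stays within distance $(1+\lambda)R+\varepsilon$ of the center of the leader's track.*

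*(b) The robot converges exponentially to a solution of (6) on the ring.*

*Proof.* (a) Let

$$\mathcal S=\frac12\ln\frac{\varepsilon^2}{\varepsilon^2-e^2}-2\ln\cos\frac\delta2 .$$

By (9), $\dot e=-d\dot\phi\tan(\delta/2)$. By (10),

$$\dot\delta=\frac{ed\dot\phi}{\varepsilon^2-e^2}-\kappa\sin\delta .$$

Hence $\dot{\mathcal S}=-2\kappa\sin^2(\delta/2)\le0$. The closed loop is autonomous in $(e,\delta,\eta)\in(-\varepsilon,\varepsilon)\times(-\pi,\pi)\times\mathbb S^1$, where the sublevel sets of $\mathcal S$ are compact. This proves (a).

(b) On a solution with $\delta\equiv0$, the error $e$ is constant and $e\dot\phi\equiv0$. If $e\ne0$, then $\dot\phi\equiv0$, so $\sin\eta\equiv0$ by (9). This contradicts $\dot\eta=-\dot\psi\ne0$. LaSalle's principle gives $(e,\delta)\to0$.

The set $e=\delta=0$ is a periodic orbit, since $\dot\eta=(v/R)(2\sin\eta-1/\lambda)<0$ on it. Its transverse linearization is

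$$\dot e=-v\delta\sin\eta,\qquad \dot\delta=2v\varepsilon^{-2}e\sin\eta-\kappa\delta.$$

Along this system, $e^2/(2\varepsilon^2)+\delta^2/4$ has derivative $-\kappa\delta^2/2$. If $\delta$ vanishes over a whole period, so does $e$. This quadratic form therefore decreases strictly over one period along every nonzero solution. Both Floquet multipliers lie in the open unit disk, and (F3) applies. ∎

## VII. Conclusion and Further Remarks

For teams with seven equal speeds or at least nineteen members, enlarging the similarity group to the Möbius group adds exactly one family of constant-speed formations: the bicycle ring with at most two escorts. Six robots of equal speed have further motions. For the teams covered by the classification, a formation that is rigid in the fixed transformed plane can only rotate about the pole of the map. The same map, rotating with a leader, produces a bounded formation that can be stabilized.

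We have not determined the best threshold for arbitrary speeds. Theorems 1 and 2 place it between seven and nineteen. Also, the law (10) does not address collisions between robots or prescribe their limiting cross-ratios.

## Appendix: Proof of Lemma 5

Work on an open interval $J$ on which $A\ne0$, (3) holds, and $p$ is injective. For a rational function $h$, let $\tilde h$ be the function with conjugated coefficients.

*Step 1: a fixed curve.* Put

$$h_t=\frac{\partial_t\Phi_t}{\Phi_t}=\frac{\dot Q_t}{Q_t}+\frac{2\dot p}{w-p}.$$

This function has degree at most three. By (4) it has a pole at $p$, so it is not constant. Moreover, $h_t(w_k)=\ddot r_k/\dot r_k=i\omega_k$. Hence the curve

$$Z_t=\{(w,u)\in\mathbb C_\infty^2:h_t(w)=-\tilde h_t(u)\}$$

has bidegree at most $(3,3)$ and contains the $N$ points $(w_k,w_k^*)$. It has no component on which $w$ or $u$ is constant.

Fix $t_0\in J$. Since $N>18$, (F1) shows that every $Z_t$ contains an irreducible component of $Z_{t_0}$. For a given component $\Gamma$, the set of times with $\Gamma\subset Z_t$ is closed. Indeed, at any given time, $h_t(w)+\tilde h_t(u)$ is continuous in $t$ at all but finitely many points of $\Gamma$. These finitely many closed sets cover $J$, so one of them contains an interval. Shrinking $J$, we obtain an irreducible curve $\Gamma$ contained in every $Z_t$.

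On $\Gamma$, the logarithmic time derivative of $\Phi_t(w)\tilde\Phi_t(u)$ vanishes. Shrink $J$ again so that both factors are finite and nonzero on a fixed small disk in $\Gamma$. The product is independent of $t$ on that disk. By the identity theorem,

$$\Phi_t(w)\tilde\Phi_t(u)=F\quad\text{on }\Gamma,\qquad t\in J, \tag{11}$$

for a single rational function $F$ on $\Gamma$.

*Step 2: the velocity field has a double zero.* Only finitely many points of $\Gamma$ are singular, have a tangent parallel to a coordinate axis, or are poles of $F$. For all but finitely many $t$, the lines $w=p(t)$ and $u=p(t)^*$ avoid these points. Fix such a time.

At each point of $\Gamma$ with $w=p$, both $w$ and $u$ are local coordinates, and $\Phi_t(w)$ has a double pole. By (11), $\tilde\Phi_t$ has a double zero at the corresponding value of $u$. A rational function of degree two has at most one double zero. Denote that of $\Phi_t$ by $m_t$.

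The line $w=p$ thus meets $\Gamma$ only at $(p,m_t^*)$, and does so transversally. In the same way, the line $u=p^*$ meets it only at $(m_t,p^*)$. So $\Gamma$ has bidegree $(1,1)$ and is the graph of a Möbius map.

Since $\Phi_t=q_t\circ g_t$, we have $q_t=A(z-c)^2$ with $c=g_t(m_t)$. By continuity, this formula and the two incidences hold for all $t\in J$. The point $c=-B/(2A)$ is $C^1$.

*Step 3: identification of the ring.* Use the coordinates $x=g_t(w)-c$ and $y=\tilde g_t(u)-c^*$. The curve $\Gamma$ passes through $(\infty,0)$ and $(0,\infty)$, so its equation is $xy=\varrho(t)$ with $\varrho$ continuous and nonzero. From $\Phi_t=Ax^2$ and $\partial_tx=Ax^2-\dot c$,

$$h_t=\dot A/A+2Ax-2\dot c/x.$$

The inclusion $\Gamma\subset Z_t$ now reads

$$\Re(\dot A/A)+(A-\dot c^*/\varrho)\,x+(A^*\varrho-\dot c)/x=0\qquad\text{for all }x\neq0.$$

Hence $|A|$ is constant, $\dot c^*=A\varrho$ and $\dot c=A^*\varrho$. The last two equations show that $\varrho$ is real. By (11), $|A|^2\varrho^2=F$ is independent of $t$, so $\varrho$ and $|\dot c|>0$ are constant.

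Write $\varrho=\sigma R^2$ with $\sigma=\pm1$, and $\dot c=v\mathrm e^{i\psi}$. Then $q_t=\sigma v\mathrm e^{-i\psi}(z-c)^2/R^2$, and Lemma 2 applies to every robot. At most two robots fall under its case (b). So $\sigma=1$, and all the others lie on $|z-c|=R$ and have speed $v$. ∎
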